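\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\bal}{\bm{\alpha}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof and a Correction of the\\ Optimality Conditions for Ramp Loss SVM}
\author{Claude}
\date{Autonomous unpublished manuscript}

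\begin{document}
\maketitle

\begin{abstract}
The support vector machine with ramp loss ($L_r$-SVM) is a non-convex problem, for which Wang, Shao and Xiu proposed P-stationarity as a necessary and sufficient optimality condition. We prove their sufficiency theorem at full strength from one scalar observation and one identity, with no formula for the proximal operator and no partition of the samples. Their necessity theorem cannot be proved as stated, because it is false: for five points in the plane, the unique global minimizer is not P-stationary. We prove the exact replacement by equally elementary means. A point is P-stationary if and only if it is a local minimizer and no training vector lies on its decision hyperplane. No rank assumption is needed, and the last condition is automatic for almost all data. Finally, we recover their theorem on $L_r$ support vectors.
\end{abstract}

\section{Introduction}

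A support vector machine (SVM) \cite{CV} learns a decision hyperplane $\langle\bw,\bx\rangle+b=0$ from samples $(\bx_i,y_i)\in\R^n\times\{-1,1\}$, $i\in\N_m:=\{1,\dots,m\}$. The influence of outliers can be limited by using the ramp loss \cite{Shen,Collobert},
\[
\ell_r(t):=\min\{1,\max\{t,0\}\}.
\]
For a penalty parameter $C>0$, this gives the $L_r$-SVM
\begin{equation}\label{svm}
\min_{\bw\in\R^n,\ b\in\R}\ f_r(\bw;b):=\frac12\|\bw\|^2+CL_r(\one-A\bw-b\by).
\end{equation}
Here $A\in\R^{m\times n}$ has rows $y_i\bx_i^\top$, $\by$ is the vector of labels, $\one$ is the vector of ones, and $L_r(\bu):=\sum_i\ell_r(u_i)$.

Following their work with Zhou and Zhang on the $0/1$ loss \cite{L01}, Wang, Shao and Xiu \cite{WSX} defined proximal stationary (P-stationary) points of \eqref{svm} by a fixed point condition with a parameter $\gamma>0$. In the notation of Section~3, their main result has two halves.
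\begin{itemize}
\item[(N)] If $B=[A\ \by]$ has full column rank, then global minimizers are P-stationary with $0<\gamma<1/\lambda_H$ \cite[Theorem 1]{WSX}.
\item[(S)] P-stationary points, for any $\gamma>0$, are local minimizers \cite[Theorem 2]{WSX}.
\end{itemize}
We refer throughout to the arXiv text of \cite{WSX}. The copy we consulted bases its theory on a closed form of the proximal operator, with nine branches in two regimes of $\gamma C$, but does not print proofs of (N) and (S).

Two lines of work bear on these statements. The first treats P-stationarity one loss at a time. For the $0/1$ loss, see Liu et al.\ \cite{Liu}, Lin et al.\ \cite{Lin} and Zhang et al.\ \cite{ZXQ}. Yang et al.\ \cite{Yang} treated a ramp with a smoothed upper corner, using a closed form in three regimes and eight index sets. Chen et al.\ \cite{Chen} related P-stationary points, Karush--Kuhn--Tucker points and local minimizers for a matrix model with ramp loss. We know that paper only from its abstract, and it may overlap with our Theorem~\ref{thm:nec}. The second line is the general theory of piecewise programs. Cui et al.\ \cite[Proposition 11]{Cui} showed that directional stationary points of a convex function composed with a piecewise affine map are local minimizers. The shortest route to (S) that we know from the literature is to derive directional stationarity from P-stationarity and then apply this result.

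How much of this is really needed? We keep only the standard fact behind the result of \cite{Cui}: small increments of a piecewise linear function are positively homogeneous. Applied directly to the inequality defining the proximal operator, it makes the closed form, the index sets and the intermediate notion of stationarity unnecessary. Our results are the following. (i) We prove (S) at full strength. The whole proof is \eqref{fix}, Proposition~\ref{prop:down} and identity \eqref{id}. (ii) We show that (N) is false, whether it is read for some $\gamma$ or for every $\gamma$ in its range. (iii) In place of (N), we determine exactly which local minimizers are P-stationary, with a sharp range of $\gamma$. None of our proofs relies on a result of the papers cited.

Section 2 contains two scalar facts about the proximal operator. Section 3 proves the optimality conditions and gives the counterexamples. Section 4 treats support vectors, and Section 5 concludes.

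\section{Proximal fixed points for ramp loss}

P-stationarity only asks whether one given point belongs to a value of the proximal operator. This section answers that question without computing the operator.

\subsection{$\ell_r$ proximal fixed points}

\begin{definition}[$\ell_r$ proximal operator]
For $\gamma,C>0$ and $s\in\R$, let
\[
\prox_{\gamma C\ell_r}(s):=\argmin_{v\in\R}\ C\ell_r(v)+\frac1{2\gamma}(v-s)^2 .
\]
\end{definition}

Fix $u,\lambda\in\R$ and put
\begin{equation}\label{phi}
\varphi(t):=C\ell_r(u+t)-C\ell_r(u)+\lambda t .
\end{equation}
Substituting $v=u+t$ and expanding the square gives
\begin{equation}\label{fix}
u\in\prox_{\gamma C\ell_r}(u-\gamma\lambda)
\quad\Longleftrightarrow\quad
\varphi(t)\ge-\frac{t^2}{2\gamma}\ \text{ for all }t\in\R .
\end{equation}
The right side is the familiar proximal subgradient inequality \cite[Chapter 8]{RW}. The next two propositions remove its quadratic term and put it back.

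\begin{proposition}[Removing the quadratic term]\label{prop:down}
If the conditions in \eqref{fix} hold for some $\gamma>0$, then $\varphi\ge0$ near $0$.
\end{proposition}

\begin{proof}
The function $\varphi$ is continuous and piecewise linear, with $\varphi(0)=0$. So for all small $|t|$ and all $\theta\in(0,1]$ we have $\varphi(t)=\varphi(\theta t)/\theta\ge-\theta t^2/(2\gamma)$. Let $\theta\to0$.
\end{proof}

\begin{proposition}[Restoring the quadratic term]\label{prop:up}
If $\delta>0$ and $\varphi\ge0$ on $[-\delta,\delta]$, then the conditions in \eqref{fix} hold for $0<\gamma\le2\delta/C$.
\end{proposition}

\begin{proof}
The slopes of $\varphi$ are $\lambda$ and $\lambda+C$. Since $\varphi$ has a local minimum at $0$, we have $\lambda\le0\le\lambda+C$, so $\varphi$ is $C$-Lipschitz. For $|t|>\delta$ this gives
\[
\varphi(t)\ge-C(|t|-\delta)\ge-\frac{Ct^2}{4\delta}\ge-\frac{t^2}{2\gamma},
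\]
where the middle step is $(|t|-2\delta)^2\ge0$.
\end{proof}

\subsection{$L_r$ proximal fixed points}

\begin{definition}[$L_r$ proximal operator]
For $\gamma,C>0$ and $\bs\in\R^m$, let
\[
\prox_{\gamma CL_r}(\bs):=\argmin_{\bv\in\R^m}\ CL_r(\bv)+\frac1{2\gamma}\|\bv-\bs\|^2 .
\]
\end{definition}

The coordinates are minimized independently. Hence $\bu\in\prox_{\gamma CL_r}(\bu-\gamma\blam)$ exactly when every pair $(u_i,\lambda_i)$ satisfies the conditions in \eqref{fix}.

\section{First-order optimality conditions}

As in \cite{WSX}, write \eqref{svm} in the form
\begin{equation}\label{con}
\min_{\bw,\,b,\,\bu}\ \frac12\|\bw\|^2+CL_r(\bu)
\quad\text{s.t.}\quad \bu+A\bw+b\by=\one .
\end{equation}
The constraint makes $\bu$ an affine function of $\bz:=(\bw;b)$, so the local and global minimizers of the two problems correspond. Put
\[
B:=[A\ \by],\qquad
H:=\begin{bmatrix}I_{n\times n}&\zero\\ \zero&0\end{bmatrix}B^\dagger,\qquad
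\lambda_H:=\lambda_{\max}(H^\top H),
\]
where $B^\dagger$ is the Moore--Penrose inverse.

\begin{definition}[P-stationary point \cite{WSX}]
A feasible point $(\bw^*;b^*;\bu^*)$ of \eqref{con} is \emph{P-stationary with parameter} $\gamma>0$ if some $\blam^*\in\R^m$ satisfies
\begin{gather}
\bw^*+A^\top\blam^*=\zero,\qquad \langle\by,\blam^*\rangle=0,\label{lin}\\
\bu^*\in\prox_{\gamma CL_r}(\bu^*-\gamma\blam^*).\label{pro}
\end{gather}
It is \emph{P-stationary} if this holds for some $\gamma>0$.
\end{definition}

Let $\varphi_i$ denote the function \eqref{phi} for the pair $(u_i^*,\lambda_i^*)$. Under \eqref{lin}, every feasible $(\bw;b;\bu)$ satisfies
\[
\langle\blam^*,\bu-\bu^*\rangle
=-\langle\blam^*,A(\bw-\bw^*)+(b-b^*)\by\rangle
=\langle\bw^*,\bw-\bw^*\rangle .
\]
Expanding $\frac12\|\bw\|^2$ about $\bw^*$ therefore gives the identity
\begin{equation}\label{id}
f_r(\bw;b)-f_r(\bw^*;b^*)=\frac12\|\bw-\bw^*\|^2+\sum_{i=1}^m\varphi_i(u_i-u_i^*).
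\end{equation}

We can now prove the corrected form of (N), and then (S).

\begin{theorem}[Necessary condition]\label{thm:nec}
Let $(\bw^*;b^*;\bu^*)$ be a local minimizer of \eqref{con}, and put
\[
\delta:=\min_{i\in\N_m}|u_i^*-1|=\min_{i\in\N_m}|\langle\bw^*,\bx_i\rangle+b^*| .
\]
The point is P-stationary if and only if $\delta>0$. In that case it is P-stationary with every $\gamma\in(0,2\delta/C]$.
\end{theorem}

\begin{proof}
If $u_i^*=1$, then $\varphi_i(t)+\varphi_i(-t)=-Ct<0$ for $0<t\le1$, whatever $\lambda_i^*$ is. Proposition~\ref{prop:down} then rules out \eqref{pro}.

Suppose $\delta>0$. Let $K_i$ be the closed interval between the left and right slopes of $C\ell_r$ at $u_i^*$. Since $\ell_r$ is convex on each side of $1$,
\begin{equation}\label{sub}
C\ell_r(u_i^*+t)-C\ell_r(u_i^*)\ge\max_{\alpha\in K_i}\alpha t\qquad(|t|\le\delta),
\end{equation}
with equality for small $|t|$. We find the multiplier by the classical steepest descent argument. Let $\bp$ be the point of least norm in the compact convex set
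\[
Q:=\{(\bw^*;0)-B^\top\bal:\ \bal\in K_1\times\dots\times K_m\},
\]
so that $\langle\bq,\bp\rangle\ge\|\bp\|^2$ for all $\bq\in Q$. Passing from $\bz^*$ to $\bz^*-s\bp$ adds $sB\bp$ to $\bu^*$. For small $s>0$, equality in \eqref{sub} gives
\[
0\le f_r(\bz^*-s\bp)-f_r(\bz^*)
\le\frac{s^2}2\|\bp\|^2-s\min_{\bq\in Q}\langle\bq,\bp\rangle
\le\Big(\frac{s^2}2-s\Big)\|\bp\|^2 .
\]
Thus $\bp=\zero$, which means that some $\blam^*$ with $-\lambda_i^*\in K_i$ for all $i$ satisfies \eqref{lin}. By \eqref{sub}, each $\varphi_i$ is nonnegative on $[-\delta,\delta]$, and Proposition~\ref{prop:up} gives \eqref{pro}.
\end{proof}

\begin{theorem}[Sufficient condition]\label{thm:suf}
For all data and all $C,\gamma>0$, a P-stationary point of \eqref{con} with parameter $\gamma$ is a local minimizer.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:down}, every term on the right of \eqref{id} is nonnegative when $\bu$ is near $\bu^*$.
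\end{proof}

Together, the two theorems say that
\[
\text{P-stationary}\quad\Longleftrightarrow\quad
\text{local minimizer with }\langle\bw^*,\bx_i\rangle+b^*\ne0\text{ for all }i\in\N_m .
\]
This completes the proof of the optimality conditions. The rest of the section shows why (N) had to be changed, and when it can be kept.

\begin{theorem}[Failure of (N)]\label{thm:false}
Each of the following occurs for some training set with $B$ of full column rank and $C=1$.
\begin{itemize}
\item[\rm(i)] Problem \eqref{con} has a unique global minimizer, which is not P-stationary for any $\gamma>0$.
\item[\rm(ii)] A global minimizer is P-stationary, but not with every $\gamma\in(0,1/\lambda_H)$.
\end{itemize}
\end{theorem}

\begin{proof}
Both examples use the bound
\begin{equation}\label{half}
\tfrac12(1-t)^2+\min\{t,1\}\ge\tfrac12,\qquad\text{with equality only at }t=0 .
\end{equation}
Indeed, the left side is $(1+t^2)/2$ for $t\le1$ and exceeds $1$ for $t>1$.

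(i) Take the corners and the centre of a square. Label $(1,1)$, $(1,-1)$, $(0,0)$ positive and $(-1,1)$, $(-1,-1)$ negative. Then $B^\top B=\operatorname{diag}(4,4,5)$, so $B$ has full column rank.

Put $t:=1-w_1$. The entries of $\bu$ at the corners are the four numbers $t\pm w_2\pm b$. The largest is at least $t+|b|$, and the second largest is at least $t$. The entry at the centre is $1-b\ge1-|b|$. The function $\ell_r$ is nonnegative, nondecreasing and $1$-Lipschitz, and $\ell_r(a)+\ell_r(1-a)=1$ for all $a$. Hence
\[
L_r(\bu)\ge\ell_r(t)+\ell_r(t+|b|)+\ell_r(1-|b|)
\ge\ell_r(t)+\min\{t,0\}+1=\min\{t,1\}+1 .
\]
By \eqref{half}, $f_r\ge3/2$, and equality requires $\bw=(1,0)^\top$. For this $\bw$,
\[
f_r(\bw;b)=\tfrac12+2\ell_r(|b|)+\ell_r(1-b)\ge\tfrac32+\ell_r(|b|),
\qquad f_r(\bw;0)=\tfrac32 .
\]
So $\bw^*=(1,0)^\top$, $b^*=0$ is the unique global minimizer. Its decision hyperplane passes through the centre, so it is not P-stationary by Theorem~\ref{thm:nec}.

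(ii) Take $n=1$, $(x_1,x_2,x_3)=(1,-1,6)$ and $\by=(1,-1,1)^\top$. With $t:=1-w$ we have $\max\{u_1,u_2\}\ge t$, so $f_r\ge1/2$ by \eqref{half}. This value is attained at $w^*=1$, $b^*=0$, $\bu^*=(0,0,-5)^\top$, which is P-stationary by Theorem~\ref{thm:nec}. Since $B^\dagger(B^\dagger)^\top=(B^\top B)^{-1}$, we find
\[
B^\top B=\begin{bmatrix}38&6\\6&3\end{bmatrix},\qquad
\lambda_H=\big[(B^\top B)^{-1}\big]_{11}=\frac1{26}.
\]
Near $0$ we have $\varphi_3(s)=\lambda_3^*s$, so Proposition~\ref{prop:down} forces $\lambda_3^*=0$. Then \eqref{lin} gives $\lambda_1^*=\lambda_2^*=-1/2$. Now \eqref{fix} requires $-1=\varphi_1(4)\ge-8/\gamma$, which fails for $8<\gamma<26$.
\end{proof}

\begin{proposition}[What remains of (N)]\label{prop:rest}\leavevmode
\begin{itemize}
\item[\rm(i)] For Lebesgue almost every $(\bx_1,\dots,\bx_m)$, for all labels and all $C>0$, the local minimizers of \eqref{con} are exactly its P-stationary points.
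\item[\rm(ii)] If $B$ has full row rank, then every global minimizer is P-stationary with every $\gamma>0$ such that $\gamma\lambda_H\le1$. In particular, {\rm(N)} is true when $m=n+1$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By Theorems~\ref{thm:nec} and~\ref{thm:suf}, it suffices to exclude local minimizers with some $u_k^*=1$. At such a point, the row $B_k$ lies in the span of the rows $B_j$ with $u_j^*=0$. Otherwise there is a $\bd$ with $B_k\bd=1$ and $B_j\bd=0$ for all these $j$. As $\ell_r$ is concave near every nonzero point, small $s>0$ would then give
\[
f_r(\bz^*+s\bd)+f_r(\bz^*-s\bd)-2f_r(\bz^*)\le s^2\|\bd\|^2-Cs<0,
\]
contradicting local minimality.

Thus $B_k=\sum_{j\in S}c_jB_j$, where $1\le|S|\le n+1$, $k\notin S$, and $u_j^*=0$ for $j\in S$. Multiplying by $\bz^*$ gives $0=\sum_{j\in S}c_j$. Hence the vectors $(\bx_k;1;0)$ and $(\bx_j;1;y_j)$, $j\in S$, are linearly dependent. Their Gram determinant is a polynomial in the training vectors. It is not identically zero: take $\bx_k$ and one $\bx_j$ to be $\zero$, and the other $\bx_j$ to be distinct coordinate vectors. Its zero set therefore has measure zero, and there are only finitely many choices of $k$, $S$ and $\by$.

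(ii) This is the usual quadratic upper bound argument, as used for $L$-stationarity in \cite{BE}. Moving $\bz^*$ along $\ker B$ leaves $\bu^*$ unchanged, so minimality gives $(\bw^*;0)\perp\ker B$. Hence \eqref{lin} has a solution $\blam^*$. Let $\mathbf e_i$ be the $i$th coordinate vector of $\R^m$. Since $BB^\dagger=I$, the point $\bz^*-tB^\dagger\mathbf e_i$ has $\bu=\bu^*+t\mathbf e_i$ and $\|\bw-\bw^*\|^2=t^2\|H\mathbf e_i\|^2\le\lambda_Ht^2$. Global minimality and \eqref{id} give $\varphi_i(t)\ge-\lambda_Ht^2/2\ge-t^2/(2\gamma)$ for all $t$ and $i$. This is \eqref{pro}.
\end{proof}

\section{$L_r$ support vectors}

At a P-stationary point, \eqref{lin} gives $\bw^*=-\sum_i\lambda_i^*y_i\bx_i$. As is done for other losses in \cite{CV,L01}, we call $\bx_i$ an \emph{$L_r$ support vector} if $\lambda_i^*\ne0$. The support vector theorem of \cite{WSX} also needs no closed form.

\begin{theorem}[{\cite[Theorem 4]{WSX}}]
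At a P-stationary point with $\gamma C\ge2$, every $L_r$ support vector satisfies $y_i(\langle\bw^*,\bx_i\rangle+b^*)=1$.
\end{theorem}

\begin{proof}
Suppose that $\lambda_i^*\ne0$ and $u_i^*\ne0$. We know that $u_i^*\ne1$, so $\varphi_i$ is linear near $0$, and its slope there is zero by Proposition~\ref{prop:down}. This forces $0<u_i^*<1$ and $\lambda_i^*=-C$. Taking $t=\gamma C$ in \eqref{fix} gives
\[
-\tfrac12\gamma C^2\le\varphi_i(\gamma C)\le C(1-u_i^*)-\gamma C^2 .
\]
Hence $\gamma C\le2(1-u_i^*)<2$, a contradiction.
\end{proof}

The same computation gives $\gamma C\le2(1-u_i^*)$ at any P-stationary point with $0<u_i^*<1$. So the range $\gamma\le2\delta/C$ in Theorem~\ref{thm:nec} is exact whenever $\delta$ is attained at such an index. An example is $x_1=y_1=1$, $x_2=y_2=-1$, $C=1/4$, at the local minimizer $w^*=1/2$, $b^*=0$.

\section{Conclusions}

P-stationarity implies local optimality for $L_r$-SVM because a piecewise linear function that vanishes at $0$ and lies above $-t^2/(2\gamma)$ is nonnegative near $0$. The converse fails exactly when a training vector sits at the concave corner of the ramp. This can happen at a unique global minimizer, although only for a set of data of measure zero. An algorithm that stops only at P-stationary points cannot return the optimal classifier for such data.

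\begin{thebibliography}{99}

\bibitem{BE} Beck, A., Eldar, Y.C.: Sparsity constrained nonlinear optimization: optimality conditions and algorithms. SIAM J. Optim. \textbf{23}(3), 1480--1509 (2013)

\bibitem{Chen} Chen, S., Feng, H., Lin, R., Liu, Y.: Kernel support matrix machines with ramp loss. Journal article, World Scientific (2025)

\bibitem{Collobert} Collobert, R., Sinz, F., Weston, J., Bottou, L.: Trading convexity for scalability. In: Proc. 23rd International Conference on Machine Learning, pp. 201--208 (2006)

\bibitem{CV} Cortes, C., Vapnik, V.: Support-vector networks. Mach. Learn. \textbf{20}(3), 273--297 (1995)

\bibitem{Cui} Cui, Y., Chang, T.-H., Hong, M., Pang, J.-S.: A study of piecewise linear-quadratic programs. arXiv:1709.05758 (2017)

\bibitem{Lin} Lin, R., Yao, Y., Liu, Y.: Kernel support vector machine classifiers with the $\ell_0$-norm hinge loss. arXiv:2306.13991 (2023)

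\bibitem{Liu} Liu, J., Huang, L.-W., Shao, Y.-H., Chen, W.-J., Li, C.-N.: Nonlinear kernel support vector machine with 0-1 soft margin loss. arXiv:2203.00399 (2022)

\bibitem{RW} Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)

\bibitem{Shen} Shen, X., Tseng, G.C., Zhang, X., Wong, W.H.: On $\psi$-learning. J. Am. Stat. Assoc. \textbf{98}, 724--734 (2003)

\bibitem{WSX} Wang, H., Shao, Y., Xiu, N.: Proximal operator and optimality conditions for ramp loss SVM. arXiv:2011.09059 (2020)

\bibitem{L01} Wang, H., Shao, Y., Zhou, S., Zhang, C., Xiu, N.: Support vector machine classifier via $L_{0/1}$ soft-margin loss. arXiv:1912.07418 (2019)

\bibitem{Yang} Yang, Y., Chen, C., Liu, Y., Wang, H.: Robust and sparse support vector machine via hybrid truncated loss for supervised classification. arXiv:2606.05814 (2026)

\bibitem{ZXQ} Zhang, P., Xiu, N., Qi, H.-D.: Sparse SVM with hard-margin loss: a Newton-augmented Lagrangian method in reduced dimensions. arXiv:2307.16281 (2023)

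\end{thebibliography}

\end{document}
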